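\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ball}[1]{\mathbb{B}_{#1}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Data-Independent Coresets for Neural Pruning via Thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coresets make it possible to prune a layer of neurons with an error bound that holds for all bounded inputs at once. The guarantee of Mussay, Feldman, Zhou, Braverman and Osadchy rests on a sharp sampling theorem for VC classes, whose standard proofs need packing bounds and chaining.

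We give a short proof that needs neither. It assumes only the Sauer--Shelah lemma, and its main step is a one-variable inequality that trades many small random perturbations for fewer large ones. The guarantee as printed has a normalization error and fails for two ReLU neurons. We prove both natural corrections: one keeps the printed error, and the other keeps the printed sample size.
\end{abstract}

\begin{IEEEkeywords}
Network Pruning; Coreset; VC-Dimension; Thinning
\end{IEEEkeywords}

\section{Introduction}
A trained neural network can often lose most of its neurons and keep its accuracy. Mussay et al.~\cite{mussay} proposed to select the surviving neurons by importance sampling, without looking at any data. In their setting, a layer is a finite set $P\subset\R^d$ of vectors of norm at most $\alpha$, with weights $w\geq0$ and a non-decreasing activation $\phi\geq0$. On an input $x$ of norm at most $\beta$, a neuron of the next layer receives
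\[
z(x)=\sum_{p\in P}w(p)\phi(p^\top x).
\]
Let $t=\phi(\alpha\beta)\sum_{p}w(p)$, and let $\tilde z(x)$ be the estimate of $z(x)$ from $m$ sampled neurons. Their main result~\cite[Theorem~7]{mussay} states that, for an absolute constant $c$, if
\begin{equation}\label{size}
m\geq\frac{ct}{\eps^2}\Big(d\log t+\log\frac1\delta\Big),
\end{equation}
then with probability at least $1-\delta$,
\begin{equation}\label{additive}
|z(x)-\tilde z(x)|\leq\eps\quad\text{whenever }\|x\|\leq\beta.
\end{equation}

This statement is false as printed (Theorem~\ref{thm:no}). The size~\eqref{size} belongs to a setting in which the sum being estimated is at most $1$, whereas $z(x)$ can be as large as $t$. Once the normalization is corrected, the difficulty is that the sample size has no factor $\log(1/\eps)$, which a union bound would introduce. In~\cite{mussay} this difficulty lies inside a quoted theorem.

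We therefore ask for a proof that 1) loses nothing beyond the necessary correction, 2) quotes no sampling theorem, and 3) is simpler than the known proofs of such theorems. Our argument meets these requirements as follows.

\noindent\textbf{Sharp guarantees:} For the same algorithm, Theorem~\ref{thm:main} proves~\eqref{additive} from $O(t^2\eps^{-2}(d+\log(1/\delta)))$ samples, and the factor $t^2$ is unavoidable. For $t\geq2$ it also shows that the printed size~\eqref{size} gives error $\eps\max\{1,z(x)\}$. This is the printed conclusion wherever $z(x)\leq1$. The activation need not be continuous.

\noindent\textbf{Self-contained analysis:} Apart from the inequalities of Jensen and Markov, the proof of Theorem~\ref{thm:main} uses only the Sauer--Shelah lemma.

\noindent\textbf{No packing or chaining:} We build no nets and decompose no sets. We show instead that doubling the amplitude of random signs compensates for deleting about three quarters of them. After this is repeated until the amplitude is constant, the union bound is good enough. One exponential moment then yields both guarantees, including their dependence on $\delta$.

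\section{Related Work}
\subsection{Coresets}
Sensitivity sampling is due to Langberg and Schulman~\cite{ls}. Feldman and Langberg~\cite{fl} reduced its analysis to the approximation of range spaces. Braverman, Feldman and Lang~\cite{bfl} improved the dependence on the total sensitivity $t$ from $t^2$ to $t\log t$ for multiplicative error. The proof in~\cite{mussay} consists of checking the hypotheses of an additive statement attributed to~\cite{bfl}. The sampling theorem behind bounds of this form is that of Li, Long and Srinivasan~\cite{lls}.

\subsection{Union Bounds vs. Chaining}
The argument of Vapnik and Chervonenkis~\cite{vc} loses a factor $\log(1/\eps)$. Chaining and packing estimates remove it~\cite{dudley,talagrand,haussler,lls}, and they remain the tools in current work~\cite{ahmw}. The simplest proof of the Li--Long--Srinivasan theorem that we know, and the closest work to ours, is by Csik\'os and Mustafa~\cite{cm}. They prove the bound with the extra logarithm by induction, deduce a packing lemma, chain through a sequence of maximal packings, and compose two samples. Here, Lemmas~\ref{lem:thin} and~\ref{lem:max} and one symmetrization replace all four stages.

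\subsection{Replacement and Subsampling}
Several of our ingredients are borrowed. Replacing independent variables one at a time is Lindeberg's method, which Chatterjee~\cite{chatterjee} applied to a smoothed maximum. Symmetrization comes from~\cite{vc}, and its form with a negative offset appears in~\cite{lrs,zh}. The passage to level sets is standard, and our bound on their VC-dimension is the linear dependence argument of Dudley~\cite{dudley}.

Counting traces on successively smaller samples occurs in~\cite{mww,cm}, and in the sample size chaining of Hanneke and Moran~\cite{hm}. In sample compression, Huang and Lu (as described in~\cite{zrl}) use a log-partition function of a random half-sample and compare deleting a point with raising its weight. In~\cite{zrl} the sharp VC bound is an input to that argument. We have not seen Lemma~\ref{lem:thin}, or this derivation of the sharp bound, elsewhere.

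\section{Method}
We fix notation in Section~\ref{sec:background} and prove the key inequality in Section~\ref{sec:thin}. Section~\ref{sec:alg} recalls the pruning algorithm, and Section~\ref{sec:main} analyzes it. In~\cite{mussay} the letter $d$ denotes both the ambient dimension and the VC-dimension. Section~\ref{sec:vc} treats the case in which the two differ.

\subsection{Background}\label{sec:background}
We write $[m]=\{1,\dots,m\}$, and $\ball{\beta}$ for the closed Euclidean ball of radius $\beta$ about the origin. Logarithms are natural, $d\geq1$, and $\sigma,\sigma_1,\sigma_2,\dots$ are uniform random signs, independent of each other and of everything else.

\begin{definition}[VC-dimension]
For a nonempty family of sets $\A$ and a finite set $S$, let $N(S)=|\{A\cap S: A\in\A\}|$. The family \emph{shatters} $S$ if $N(S)=2^{|S|}$. Its \emph{VC-dimension} is the largest size of a shattered set.
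\end{definition}

\begin{lemma}[Sauer--Shelah~\cite{sauer,shelah}]
If $\A$ has VC-dimension at most $d$, then $N(S)\leq\sum_{k=0}^{d}\binom{|S|}{k}$.
\end{lemma}

By the binomial theorem, it follows that
\begin{equation}\label{sauer}
N(S)\leq y^{-d}(1+y)^{|S|}\leq y^{-d}e^{y|S|}\qquad(0<y\leq1).
\end{equation}

\subsection{A Maximal Inequality via Thinning}\label{sec:thin}
Fix a nonempty family $\A$ of subsets of $[m]$. For $S\subseteq[m]$ and an amplitude $0<a\leq1/2$, define
\[
M(S,a)=\E\max_{A\in\A}\prod_{i\in A\cap S}(1+a\sigma_i).
\]
Each product is positive and has mean $1$. Bounding the maximum by the sum over distinct traces gives the union bound
\begin{equation}\label{union}
M(S,a)\leq N(S).
\end{equation}
The next lemma passes to a smaller set at the price of only a small power of $N(S)$.

\begin{lemma}[Thinning]\label{lem:thin}
Let $0<a\leq1/4$ and $\gamma=2\sqrt a$. Form $S'$ by keeping each element of $S$ independently with probability $\rho=e^\gamma/4<1$. Then
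\[
M(S,a)\leq N(S)^{\gamma}\,\E M(S',2a).
\]
\end{lemma}

\begin{proof}
Let $r=1/\gamma\geq1$. For $\xi\in(0,\infty)^S$ put
\[
F(\xi)=\Big(\sum_{B}\prod_{i\in B}\xi_i^{\,r}\Big)^{1/r},
\]
where $B$ runs over the $N(S)$ distinct sets $A\cap S$. Then
\begin{equation}\label{soft}
\max_B\prod_{i\in B}\xi_i\leq F(\xi)\leq N(S)^\gamma\max_B\prod_{i\in B}\xi_i.
\end{equation}
As a function of any one coordinate, $F$ has the form $h(y)=(U+Vy^r)^{1/r}$ with $U,V\geq0$. We claim that
\begin{equation}\label{onevar}
\E h(1+a\sigma)\leq(1-\rho)h(1)+\rho\,\E h(1+2a\sigma).
\end{equation}
Indeed, $h''(y)=(r-1)UVy^{r-2}(U+Vy^r)^{1/r-2}$. Either $h''$ vanishes identically, or it is positive and
\[
|(\log h'')'(y)|=\frac1y\Big|r-2-(2r-1)\frac{Vy^r}{U+Vy^r}\Big|\leq\frac{r+1}{y}\leq4r
\qquad(y\geq1/2).
\]
Since $4ra=\gamma$, in both cases $h''(1+sa)\leq e^\gamma h''(1+2sa)$ for $|s|\leq1$. Taylor's formula reads
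\[
\E h(1+a\sigma)-h(1)=\frac{a^2}{2}\int_{-1}^{1}(1-|s|)\,h''(1+sa)\,ds.
\]
Hence this quantity is at most $e^\gamma/4$ times the same quantity with $2a$ in place of $a$, which is~\eqref{onevar}.

Now start from $\xi_i=1+a\sigma_i$. One index at a time, replace $\xi_i$ by $1+2a\sigma_i\one[i\in S']$. Applying~\eqref{onevar} conditionally on the other coordinates shows that no replacement decreases $\E F(\xi)$. By~\eqref{soft}, the initial value is at least $M(S,a)$, and the final value is at most $N(S)^\gamma\,\E M(S',2a)$.
\end{proof}

Iteration gives a bound of the form~\eqref{sauer}, as though there were only $a^2m$ points.

\begin{lemma}[Maximal inequality]\label{lem:max}
There is an absolute constant $K\geq1$ such that, if $\A$ has VC-dimension at most $d$, then for all $0<a\leq1/2$ and $0<\nu\leq1$,
\[
\E\exp\Big(a\max_{A\in\A}\sum_{i\in A}(\sigma_i-a)\Big)\leq M([m],a)\leq(K/\nu)^{5d}e^{\nu a^2m}.
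\]
\end{lemma}

\begin{proof}
The first inequality holds because $e^{y-y^2}\leq1+y$ for $|y|\leq1/2$.

For the second, let $a_j=2^ja$ and $\gamma_j=2\sqrt{a_j}$ for $0\leq j\leq J$, where $J$ is determined by $a_J\in(1/4,1/2]$. Then $\gamma_J>1$ and $\sum_j\gamma_j\leq\sqrt2/(1-2^{-1/2})<5$. Let $S_0=[m]$, and for $j<J$ form $S_{j+1}$ by keeping each element of $S_j$ independently with probability $e^{\gamma_j}/4$. Distinct elements evolve independently, and $\Pr(i\in S_j)\leq e^54^{-j}$.

Apply Lemma~\ref{lem:thin} $J$ times, then~\eqref{union}, and then~\eqref{sauer} with $y_j=\nu a_j^2/(10e^5)$. This gives
\[
M([m],a)\leq\E\prod_{j=0}^JN(S_j)^{\gamma_j}
\leq\Big(\prod_{j=0}^Jy_j^{-\gamma_j}\Big)^{d}\big(\E e^{\Lambda}\big)^m,
\qquad\Lambda=\sum_{j=0}^J\gamma_jy_j\one[1\in S_j].
\]
We have $0\leq\Lambda\leq1$ and $\E\Lambda\leq\sum_j\gamma_j\nu a^2/10\leq\nu a^2/2$. Thus $\E e^\Lambda\leq1+2\E\Lambda\leq e^{\nu a^2}$. Finally,
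\[
\prod_jy_j^{-\gamma_j}\leq\Big(\frac{10e^5}{\nu}\Big)^5\exp\Big(4\sum_j\sqrt{a_j}\log\frac1{a_j}\Big)\leq\Big(\frac K\nu\Big)^5,
\]
because the last sum is at most the geometric sum $4\sum_ja_j^{1/4}$, which is bounded by an absolute constant.
\end{proof}

\subsection{Data-Independent Coreset for a Neuron}\label{sec:alg}
Let $\alpha,\beta>0$, let $P\subseteq\ball{\alpha}$ be finite, let $w:P\to[0,\infty)$, and let $\phi:\R\to[0,\infty)$ be non-decreasing. Put
\[
b(p)=\phi(\beta\|p\|),\qquad T=\sum_{p\in P}w(p)b(p),\qquad t=\phi(\alpha\beta)\sum_{p\in P}w(p).
\]
For $x\in\ball{\beta}$ we have $\phi(p^\top x)\leq b(p)\leq\phi(\alpha\beta)$, so $T\leq t$. Points with $w(p)b(p)=0$ contribute nothing to $z$ and are never sampled, so we ignore them and assume $T>0$. Algorithm~\ref{alg} is the construction of~\cite{mussay}.

\begin{algorithm}[h]
\caption{$\textsc{Coreset}(P,w,m,\phi,\beta)$, from~\cite{mussay}}\label{alg}
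Draw $q_1,\dots,q_m$ independently from the distribution $\pr(p)=w(p)b(p)/T$\;
Set $C=\{q_1,\dots,q_m\}$ and $u(q)=|\{i:q_i=q\}|\cdot w(q)/(m\,\pr(q))$ for $q\in C$\;
\Return $(C,u)$\;
\end{algorithm}

Clearly $|C|\leq m$. The pruned layer computes $\tilde z(x)=\sum_{q\in C}u(q)\phi(q^\top x)$. In terms of
\[
g_x(p)=\frac{\phi(p^\top x)}{b(p)}\in[0,1],\qquad Y_x=\sum_{i=1}^mg_x(q_i),\qquad\mu_x=\E Y_x,
\]
we have
\begin{equation}\label{scale}
\tilde z(x)=\frac TmY_x,\qquad z(x)=\frac Tm\mu_x.
\end{equation}

\subsection{Main Theoretical Results}\label{sec:main}
We first show that a correction is necessary.

\begin{theorem}[No additive guarantee at the printed size]\label{thm:no}
Fix $c>0$ and $\eps,\delta\in(0,1)$. There are ReLU instances with $d=1$ and $t\to\infty$ such that, for the least integer $m$ satisfying~\eqref{size}, the probability of~\eqref{additive} tends to $0$.
\end{theorem}

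\begin{proof}
Take $P=\{-1,1\}$, $\alpha=\beta=1$, $w\equiv t/2$ and $\phi(y)=\max\{y,0\}$. Then $z(1)=t/2$ and $\tilde z(1)=tX/m$, where $X$ is binomial with parameters $m$ and $1/2$. At most $2\eps m/t+1$ values of $X$ give error at most $\eps$, and each has probability at most $1/\sqrt m$. So~\eqref{additive} has probability at most $2\eps\sqrt m/t+1/\sqrt m$. This tends to $0$ when $m=\Theta(t\log t)$.
\end{proof}

The same estimate shows that the algorithm needs $m=\Omega(t^2/\eps^2)$ to achieve~\eqref{additive} with probability $1/2$ for all larger sample sizes. The factor $\log t$ also has to be kept away from zero. For example, let $P$ be the standard basis of $\R^d$, with $\alpha=\beta=1$, $w\equiv1/d$ and $\phi(y)=\one[y>0]$. Then $t=1$, so~\eqref{size} does not involve $d$. Yet a query that is positive exactly on the unsampled coordinates has error at least $1-m/d$.

We now prove the corrected theorem.

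\begin{theorem}[Coreset for a neuron]\label{thm:main}
There is an absolute constant $c$ with the following property. In the setting of Section~\ref{sec:alg}, suppose that $P$ spans a space of dimension at most $d$, and let $\eps,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $m\geq\dfrac{ct^2}{\eps^2}\Big(d+\log\dfrac1\delta\Big)$, then with probability at least $1-\delta$,
\[
\forall x\in\ball{\beta}:\quad|z(x)-\tilde z(x)|\leq\eps.
\]
\item[(b)] If $m\geq\dfrac{ct}{\eps^2}\Big(d\log\max\{t,2\}+\log\dfrac1\delta\Big)$, then with probability at least $1-\delta$,
\[
\forall x\in\ball{\beta}:\quad|z(x)-\tilde z(x)|\leq\eps\max\{1,z(x)\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Both $z$ and $\tilde z$ take values in $[0,t]$, so assume $t>\eps$. Let $Z=t$ in case (a) and $Z=\min\{1,t\}$ in case (b), and set
\[
\nu=Z/t\leq1,\qquad a=\eps/(12Z)\leq1/2.
\]
There are finitely many possible samples. By fixing one violating query for each bad sample, we may let $x$ range over a finite set.

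\noindent\textbf{Bound on the VC-dimension:} Fix the sample and a level $s\in[0,1]$. Let $\A_s$ be the family of the sets $\{i\in[m]:g_x(q_i)>s\}$. Suppose that it shatters a set $I$ of $d+1$ indices, and take a nontrivial relation $\sum_{i\in I}\lambda_iq_i=0$. Choose $x$ whose set meets $I$ in $I^+=\{i\in I:\lambda_i>0\}$, and $x'$ whose set meets $I$ in $I\setminus I^+$. As $\phi$ is non-decreasing, $q_i^\top(x-x')$ is positive on $I^+$ and negative on $I\setminus I^+$. Hence $\sum_{i\in I}\lambda_iq_i^\top(x-x')>0$, a contradiction. So $\A_s$ has VC-dimension at most $d$.

\noindent\textbf{Bound on the signed sums:} Since $g_x(q)=\int_0^1\one[g_x(q)>s]\,ds$,
\[
R:=\max_x\sum_{i=1}^m(\sigma_i-a)g_x(q_i)\leq\int_0^1\max_{A\in\A_s}\sum_{i\in A}(\sigma_i-a)\,ds.
\]
Jensen's inequality in $s$ and Lemma~\ref{lem:max}, applied conditionally on the sample, give
\begin{equation}\label{moment}
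\E e^{aR}\leq(K/\nu)^{5d}e^{\nu a^2m}.
\end{equation}

\noindent\textbf{Bound on the deviation:} For either choice of sign, let
\[
D_\pm=\max_x\big[\pm(Y_x-\mu_x)-a(Y_x+\mu_x)\big].
\]
Let $q_1',\dots,q_m'$ be an independent copy of the sample. By Jensen's inequality, replacing $\mu_x$ by $\sum_ig_x(q_i')$ does not decrease $\E e^{aD_\pm/2}$. Next exchange $q_i$ and $q_i'$ whenever $\sigma_i=\mp1$. This preserves the joint distribution of the two samples, and it turns the maximum into
\[
\max_x\sum_{i=1}^m\big[(\sigma_i-a)g_x(q_i)+(-\sigma_i-a)g_x(q_i')\big]\leq R+R',
\]
where $R'=\max_x\sum_i(-\sigma_i-a)g_x(q_i')$ has the same distribution as $R$. By convexity,
\begin{equation}\label{sym}
\E e^{aD_\pm/2}\leq\E e^{a(R+R')/2}\leq\E e^{aR}.
\end{equation}

\noindent\textbf{Combining the bounds:} By~\eqref{moment},~\eqref{sym} and Markov's inequality,
\[
\Pr\big(\max\{D_+,D_-\}>4\nu am\big)\leq2(K/\nu)^{5d}e^{-\nu a^2m}
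=2\Big(\frac{Kt}{Z}\Big)^{5d}\exp\Big(-\frac{\eps^2m}{144Zt}\Big).
\]
In both cases this is at most $\delta$ when $c$ is large enough. Outside this event,~\eqref{scale} and $\nu T\leq Z$ give, for every $x$,
\[
|\tilde z-z|\leq a(\tilde z+z+4Z)\leq\tfrac12|\tilde z-z|+a(2z+4Z).
\]
Therefore $|\tilde z-z|\leq12a\max\{z,Z\}=\eps\max\{1,z/Z\}$. This equals $\eps$ when $Z=t$, and $\eps\max\{1,z\}$ when $Z=1$.
\end{proof}

The last three steps use only the VC-dimension of the level sets of $g_x$. With indicator functions in place of $g_x$, they also prove the Li--Long--Srinivasan theorem for independent samples from a finite set system.

\subsection{From Ambient Dimension to VC-Dimension}\label{sec:vc}
Theorem~\ref{thm:main} covers the setting of~\cite{mussay}, where $P\subset\R^d$. One may also let $P$ lie in a space of any dimension and assume only that the \emph{query space} has VC-dimension at most $d$. This means that the family of ranges $\{p\in P:\phi(p^\top x)\leq\tau\}$, for $x\in\ball{\beta}$ and $\tau\geq0$, has VC-dimension at most $d$.\footnote{The definition in~\cite{mussay} admits further ranges, which can only increase the dimension.} The additive guarantee holds under this reading too, for every $\phi$. We claim (b) under this reading only with a mild condition, which all the non-decreasing activations listed in~\cite{mussay} satisfy.

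\begin{corollary}
Replace the assumption on the span of $P$ by the assumption that the query space has VC-dimension at most $d$. Then Theorem~\ref{thm:main}(a) still holds. So does Theorem~\ref{thm:main}(b), provided that $\phi$ is not constant on any neighborhood of $0$.
\end{corollary}

\begin{proof}
For (b), the condition says that $\phi(-\eta)<\phi(\eta)$ for all $\eta>0$. If $p_1,\dots,p_k\in P$ are linearly independent and $\eta$ is small, every vector in $\{-\eta,\eta\}^k$ equals $(p_i^\top x)_{i\leq k}$ for some $x\in\ball{\beta}$. The ranges with $\tau=\phi(-\eta)$ then shatter these points. Hence $k\leq d$, and Theorem~\ref{thm:main} applies.

For (a), first note that a family of VC-dimension at most $d$ on $n$ points satisfies
\begin{equation}\label{rad}
\E\max_A\sum_{i\in A}\sigma_i\leq K'\sqrt{dn},\qquad K'=1+10\log K.
\end{equation}
This is trivial for $n<d$. Otherwise, Lemma~\ref{lem:max} with $\nu=1$ and Jensen's inequality bound the left side by $(5d\log K)/a+2an$, and we take $a=\frac12\sqrt{d/n}$.

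Let $H=\phi(\alpha\beta)$ and $W=\sum_pw(p)$, so that $t=HW$. Since $\phi(p^\top x)\leq b(p)\leq H$,
\[
g_x(p)=\int_0^\infty\int_0^{\min\{s,H\}}\one\big[\phi(p^\top x)>\tau,\ b(p)\leq s\big]\,d\tau\,\frac{ds}{s^2}.
\]
The expected number of indices $i$ with $b(q_i)\leq s$ is at most $mW\min\{s,H\}/T$. For each $s$ and $\tau$, apply~\eqref{rad} to the complements of the ranges on these indices. By concavity of the square root,
\[
\E\max_x\sum_i\sigma_ig_x(q_i)\leq K'\sqrt{\frac{dmW}{T}}\int_0^\infty\min\{s,H\}^{3/2}\,\frac{ds}{s^2}=3K'\sqrt{\frac{dmt}{T}}.
\]
The exchange argument above, with $a=0$ and without the exponential, bounds $\E\max_x\pm(Y_x-\mu_x)$ by twice this quantity. By~\eqref{scale} and $T\leq t$,
\[
\E\max_x\pm\big(\tilde z(x)-z(x)\big)\leq6K't\sqrt{d/m}\leq\eps/2.
\]
McDiarmid's inequality~\cite{mcd} states that a function of $m$ independent variables, each of which can change it by at most $L$, exceeds its mean by more than $\eta$ with probability at most $\exp(-2\eta^2/(mL^2))$. Apply it to both maxima with $L=t/m$ and $\eta=\eps/2$. The total failure probability is at most $2\exp(-\eps^2m/(2t^2))\leq\delta$.
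\end{proof}

\section{Conclusion}
We corrected the normalization of the data-independent pruning guarantee of~\cite{mussay} and derived it from the Sauer--Shelah lemma. The work usually done by packing bounds and chaining is done by the one-variable inequality~\eqref{onevar} and a geometric series. We made no attempt to optimize the constants. It would be interesting to know whether thinning can give constants small enough to guide pruning in practice.

\begin{thebibliography}{99}
\bibitem{mussay} B. Mussay, D. Feldman, S. Zhou, V. Braverman, and M. Osadchy. Data-independent structured pruning of neural networks via coresets. arXiv:2008.08316, 2020.
\bibitem{ls} M. Langberg and L. J. Schulman. Universal $\eps$-approximators for integrals. In \emph{SODA}, 2010.
\bibitem{fl} D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In \emph{STOC}, 2011.
\bibitem{bfl} V. Braverman, D. Feldman, and H. Lang. New frameworks for offline and streaming coreset constructions. arXiv:1612.00889, 2016.
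\bibitem{lls} Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. Syst. Sci.}, 62:516--527, 2001.
\bibitem{vc} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16:264--280, 1971.
\bibitem{dudley} R. M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6:899--929, 1978.
\bibitem{talagrand} M. Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.}, 22:28--76, 1994.
\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69:217--232, 1995.
\bibitem{ahmw} N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
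\bibitem{cm} M. Csik\'os and N. H. Mustafa. Optimal approximations made easy. arXiv:2008.08970, 2020.
\bibitem{chatterjee} S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
\bibitem{lrs} T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134, 2015.
\bibitem{zh} N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922, 2016.
\bibitem{mww} J. Matou\v{s}ek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. \emph{Combinatorica}, 13:455--466, 1993.
\bibitem{hm} S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.
\bibitem{zrl} J. Zhou, H. Rong, and C. Lin. Stable sample compression and recursive teaching at finite Littlestone dimension. arXiv:2612.25536, 2026.
\bibitem{sauer} N. Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 13:145--147, 1972.
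\bibitem{shelah} S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific J. Math.}, 41:247--261, 1972.
\bibitem{mcd} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.
\end{thebibliography}

\end{document}
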